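# Seeding with Private Pairwise Information: Connection Probabilities Determine Undirected Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally private seeding algorithm chooses $k$ individuals from randomized contact-tracing records. The available sample bounds for this task grow faster than every polynomial in $k$. We show that, on every undirected independent cascade network with $n$ nodes, a number of records polynomial in $n$, the inverse accuracy and the inverse privacy budget suffices for all $k$ at once. This holds when each entry is randomized separately and index cases are public, and also when the holder of each record sends a single private bit. The reason is an inverse theorem for bond percolation: pairwise connection probabilities determine the joint law of all connected components, with polynomial stability, and a network with approximately that law can be computed from them in polynomial time. We also show that, for entrywise randomization at accuracy of order $1/k^2$, a power of $n$ can be necessary where central privacy needs only polylogarithmically many records.

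## 1. Introduction

A prevention program that can enroll only a few people should choose those whose treatment benefits many others. The evidence for this choice often consists of tracing records, each listing the people linked to one index case. These records are sensitive, and participants may not trust the agency that collects them. Local differential privacy lets them randomize their answers first.

Liu, Rahimian, and Yu (2023), henceforth LRY, formalized this setting through influence sample differential privacy (ISDP). They seek $k$ seeds that reach $(1-1/e)\mathrm{OPT}_k-\alpha n$ nodes. With a trusted curator, their sample bound is polynomial in $k$. With randomized response on every entry, it is $O(k^3\epsilon^{-2k^2}\ln n/\alpha^2)$ for a small privacy budget $\epsilon$. The difficulty is that the value of a seed set depends on whether *any* of its members appears in a record, and noise on $k$ separate bits obscures that event.

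We show that the planner never has to measure that event. In the undirected model of LRY it is enough to estimate, for each *pair* of people, the probability that they belong to the same cascade. These estimates determine the influence of every seed set.

Sections 1.1 and 1.2 summarize the results and earlier work. Section 2 gives the model and the inverse theorem, Section 3 the algorithms, and Section 4 the lower bound. Section 5 discusses limitations. All proofs are in the appendix.

### 1.1. Summary of the main results

*Pairs determine the cascade.* Suppose two undirected networks have pairwise connection probabilities within $\eta$ of each other. Then the laws of their partitions into components are within $2\sqrt{n^3\eta\ln(n/\eta)}$ in total variation (Theorem 2.3). We assume nothing about degrees, edge probabilities or distance from criticality. For directed networks, even exponentially accurate pair probabilities do not determine influence (Proposition 2.5).

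*Fully polynomial local seeding.* Our algorithm fits a synthetic network to privately estimated pair probabilities and seeds that network. With randomized response, public index cases and $\epsilon\le1$, Theorem 3.3 gives the following bounds in polynomial time. Here $\tilde O$ hides powers of $\ln(n/\alpha)$.

| Guarantee | Influence samples |
|---|---|
| $(1-1/e)\mathrm{OPT}_k-\alpha n$ for all $k$ | $\tilde O(n^3/(\epsilon^2\alpha^6))$ |
| $(1-1/e-\alpha)\mathrm{OPT}_k$ for all $k$ | $\tilde O(n^5/(\epsilon^2\alpha^4))$ |
| Joint law of all components, within total variation $\alpha$ | $\tilde O(n^7/(\epsilon^2\alpha^4))$ |

With another factor of $n$, one private bit per record suffices. That protocol has one round, protects the whole record, and does not use the index case.

*Separation between central and local privacy.* LRY observe a gap between their two upper bounds. We prove that a gap is unavoidable in their undirected model. For fixed $\epsilon$, $k=\lceil\ln n\rceil^{14}$ and $\alpha=1/(60k^2)$, central ISDP needs polylogarithmically many samples, while entrywise local algorithms with public index cases need $n^{\Theta(1)}$ (Theorems 3.3 and 4.1).

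### 1.2. Comparisons with related work

*Estimation from randomized bits.* Estimating the probability that $k$ bits all vanish, under bit-flip noise, is the population recovery problem. De, O'Donnell, and Servedio (2017) and Polyanskiy, Suresh, and Wu (2017) show that its complexity for arbitrary distributions is $\exp(\tilde\Theta(k^{1/3}))$. At fixed $\epsilon$ and $\alpha$, their estimators improve the LRY bound to $\exp(\tilde O(k^{1/3}))\ln n$. Such bounds are better than ours for small $k$, but are superpolynomial in $n$ once $k\ge\ln^4 n$.

*Learning networks.* Netrapalli and Sanghavi (2012) learn edges from infection times under correlation decay. Hoffmann and Caramanis (2019) allow noisy or missing times on trees and bounded-degree graphs. He et al. (2016) learn influence under missing activations for seed sets drawn from the training distribution. Our guarantees cover all seed sets and all undirected networks. The closest analogue of our inverse theorem is the recovery of a graph from its effective resistances (see Hoskins et al. 2018). That recovery uses a matrix inversion formula, which we do not have for percolation.

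*Techniques.* Dughmi, Roughgarden, and Yan (2011) proved that the expected rank of a matroid is concave under Poisson rounding. For the graphic matroid, this is the nonnegativity in Theorem 2.2. Our contribution is to use the gradient of that function as the observed data, and to show that its Hessian controls every statistic of the components. Our fitting rule resembles Boltzmann machine learning (Ackley, Hinton, and Sejnowski 1985). The use of a few random seeds to cover large components appears in Eckles et al. (2022). Other borrowed tools are credited where used.

## 2. Problem Setup and Preliminary Results

### 2.1. Influence sampling and maximization

A network $G=(V,p)$ has $n\ge2$ nodes and a probability $p_e$ for each unordered pair $e$. In a realization, each pair is open independently with probability $p_e$. Let $\pi$ be the partition of $V$ into open components, and let $\mu_G$ be its law.

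Let $F_S(\pi)$ be the total size of the blocks that meet $S$. The influence of $S$ is $I_G(S)=\mathbb E F_S(\pi)$, and $\mathrm{OPT}_k=\max_{|S|\le k}I_G(S)$. The function $I_G$ is monotone and submodular (Kempe, Kleinberg, and Tardos 2003).

An *influence sample* is the indicator vector $x\in\{0,1\}^n$ of the component of a uniformly random *target* $u$, the index case. We identify $x$ with that component. Samples $x^1,\dots,x^m$ use independent targets and realizations.

### 2.2. Local influence sample privacy

An algorithm is $\epsilon$-ISDP if changing one entry $x_v^t$ changes the probability of any output event by a factor of at most $e^\epsilon$. We use two local forms of this guarantee.

**Definition 2.1.** An algorithm is *entrywise $\epsilon$-local* if it reads each entry once, through an $\epsilon$-differentially private randomizer of that bit alone. The randomizer may be chosen using earlier reports. An algorithm is *recordwise $\epsilon$-local* if the same holds with whole samples in place of entries.

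Both imply $\epsilon$-ISDP. In the entrywise model we take the targets to be public, as when the agency selects whom to trace. Targets are independent of the network, and the guarantee then concerns everyone else's presence in the record. This is more information than the LRY algorithm uses. Our recordwise protocol uses only the vector $x$.

Randomized response flips a bit with probability $\rho=1/(1+e^\epsilon)$. Write $\kappa=1-2\rho=\Theta(\min\{\epsilon,1\})$.

### 2.3. Pairwise connection probabilities

Let $K_G(e)$ be the probability that the endpoints of $e$ lie in one block. Give each pair the *intensity* $J_e=-\ln(1-p_e)\in[0,\infty]$. We index quantities by $G$ or $J$ interchangeably. For finite intensity vectors, define

$$D(J,J')=\sum_e (J'_e-J_e)\bigl(K_{J'}(e)-K_J(e)\bigr).$$

For distinct blocks $A,B$ of $\pi$, let $\pi^{AB}$ be the partition obtained by merging them. For a real function $F$ of partitions, put

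$$\Gamma F(\pi)=\sum_{\{A,B\}}\bigl(F(\pi^{AB})-F(\pi)\bigr)^2 .$$

**Theorem 2.2 (Pair inequality).** *Let $J,J'$ be finite, and let $\mathbb E_t$ denote expectation under $J_t=(1-t)J+tJ'$. Then $D(J,J')\ge0$, with equality only if $J=J'$. For every $F$ and every $s\in[0,1]$,*

$$|\mathbb E_sF-\mathbb E_0F|^2\le D(J,J')\int_0^1\mathbb E_t[\Gamma F]\,dt. \tag{1}$$

The divergence $D$ involves only pairs, whereas $F$ may depend on all nodes. Every network is close to one of total intensity $\tilde O(n)$ (Lemma A.1), which gives the inverse theorem.

**Theorem 2.3 (Pairs determine the cascade).** *Let $G,G'$ be undirected networks on $V$, and let $0<\eta\le1/2$. If $\|K_G-K_{G'}\|_\infty\le\eta$, then*

$$d_{\mathrm{TV}}(\mu_G,\mu_{G'})\le2\sqrt{n^3\eta\ln(n/\eta)}.$$

*If $K_G=K_{G'}$ and all edge probabilities are less than one, then $G=G'$.*

For seeding with a fixed additive accuracy, Section 3 needs only $\eta$ of order $1/(n\ln^2n)$. This precision is optimal up to the logarithms.

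**Proposition 2.4 (Necessary precision).** *For every $\beta>0$ there are $C,\gamma>0$ such that the following holds for large $n$ and $k=\lfloor\gamma n\rfloor$. Any rule that chooses seeds from an estimate $\hat K$ alone has expected influence at most $\beta\,\mathrm{OPT}_k$ for some $G$ and $\hat K$ with $\|\hat K-K_G\|_\infty\le C/n$.*

**Proposition 2.5 (Directed networks).** *For $n\ge6$, there are two directed networks whose pairwise reachability probabilities differ by at most $2^{1-\lfloor n/6\rfloor}$, but in which the influences of one three-node set differ by at least $n/50$.*

## 3. Locally Private Seeding Algorithms

### 3.1. Collecting pair probabilities

*Entrywise protocol.* Apply randomized response to every entry, obtaining $\tilde x^t$. For $u<v$, let $\hat K(uv)$ be the average of $(\tilde x_v^t-\rho)/\kappa$ over samples with target $u$, or zero if there are none.

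*One-bit protocol.* For each sample, publish an independent $n\times n$ matrix $Z^t$ of independent standard Gaussians. The holder applies randomized response to $\operatorname{sign}((x^t)^\top Z^tx^t)$ and sends the result $\tilde s_t\in\{-1,1\}$. Set

$$\hat K(uv)=\frac{n\sqrt{\pi/2}}{\kappa m}\sum_{t=1}^m\tilde s_tZ^t_{uv}.$$

This is a halfspace randomizer in the style of Duchi, Jordan, and Wainwright (2018). In both protocols we clip the estimates to $[0,1]$.

**Proposition 3.1.** *The protocols are entrywise and recordwise $\epsilon$-local, respectively. For $0<\eta\le1/2$, they achieve $\|\hat K-K_G\|_\infty\le\eta$ with probability at least $1-1/n$, using $O(n\ln n/(\kappa\eta)^2)$ and $O(n^2\ln n/(\kappa\eta)^2)$ samples, respectively.*

### 3.2. Fitting a synthetic network

The estimate $\hat K$ need not belong to any network. Algorithm 1 strengthens a pair when simulations connect it too rarely and weakens it when they connect it too often. It aims slightly below $\hat K$, which prevents it from fitting noise.

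> **Algorithm 1. Pair calibration.** Input: $\hat K$ and $\eta$.
>
> 1. Set $J=0$ and $\tau_e=\hat K(e)-5\eta$.
> 2. Repeat at most $\lceil2n/\eta^2\rceil$ times:
>    - Estimate $K_J$ by its average $\tilde K$ over $\lceil\eta^{-2}\ln(2n^4/\eta^2)\rceil$ fresh simulations.
>    - If some pair has $\tilde K(e)<\tau_e-2\eta$, increase that $J_e$ by $\eta$.
>    - Otherwise, if some pair has $J_e>0$ and $\tilde K(e)>\tau_e+2\eta$, decrease that $J_e$ by $\eta$.
>    - Otherwise, stop.
> 3. Return the network $\hat G$ with intensities $\hat J=J$.

**Proposition 3.2.** *For every $G$ and $0<\eta\le1/2$, there is a finite vector $J^\circ$, bounded by the intensities of $G$, with $d_{\mathrm{TV}}(\mu_{J^\circ},\mu_G)\le\eta$ and the following property. If $\|\hat K-K_G\|_\infty\le\eta$, then with probability at least $1-1/n$,*

$$D(J^\circ,\hat J)\le b:=9n\eta\ln(n/\eta).$$

### 3.3. Seeding the synthetic network

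> **Algorithm 2. Local seeding for all budgets.** Input: $\alpha$ and $\eta$. Set $\gamma=\alpha/7$.
>
> 1. Collect $\hat K$ by either protocol and compute $\hat G$ by Algorithm 1.
> 2. Let $f(S)$ be the average of $F_S$ over $\lceil n^3/\gamma^2\rceil$ simulations of $\hat G$.
> 3. Draw independent uniform nodes $r_1,\dots,r_n$.
> 4. For each $k\le n$, set $\ell=\lfloor\gamma k\rfloor$. Form $S_k$ by starting from $R_\ell=\{r_1,\dots,r_\ell\}$ and taking $k-\ell$ greedy steps on $f$.

**Theorem 3.3.** *Let $G$ be any undirected network, $0<\alpha\le1$ and $\Lambda=\ln(en/\alpha)$. Let $c>0$ be a sufficiently small absolute constant. With the entrywise protocol and public targets, Algorithm 2 is entrywise $\epsilon$-local, and each statement below holds with probability at least $1-4/n$.*

*(a) With $\eta=c\alpha^3/(n\Lambda^2)$ and $O(n^3\Lambda^5/(\kappa^2\alpha^6))$ samples, for all $k$,*
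$$I_G(S_k)\ge(1-1/e)\mathrm{OPT}_k-\alpha n .$$

*(b) With $\eta=c\alpha^2/(n^2\Lambda)$ and $O(n^5\Lambda^3/(\kappa^2\alpha^4))$ samples, for all $S$ and $k$,*
$$|I_{\hat G}(S)-I_G(S)|\le\alpha\,\mathrm{OPT}_{|S|},\qquad I_G(S_k)\ge(1-1/e-\alpha)\mathrm{OPT}_k .$$

*(c) With $\eta=c\alpha^2/(n^3\Lambda)$ and $O(n^7\Lambda^3/(\kappa^2\alpha^4))$ samples, $d_{\mathrm{TV}}(\mu_{\hat G},\mu_G)\le\alpha$.*

*With the one-bit protocol, the algorithm is recordwise $\epsilon$-local, needs no targets, and gives the same guarantees with a factor $O(n)$ more samples. In all cases the number of arithmetic and sampling operations is polynomial in $n$, $1/\alpha$ and $1/\kappa$.*

## 4. Hardness of Seeding with Entrywise Local Privacy

The LRY bound is logarithmic in $n$, and ours is polynomial in all parameters. No entrywise algorithm has both properties.

**Theorem 4.1.** *Fix $\epsilon,\beta>0$. Let $k$ be sufficiently large and $n\ge k^{300}$. Consider any entrywise $\epsilon$-local algorithm, with public targets, that selects at most $k$ seeds from*

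$$m\le\min\{n^{1/150},\ \exp(k^{1/14})\}$$

*influence samples. There is an undirected network on $n$ nodes with $\mathrm{OPT}_k\ge n/(6k^2)$ on which its expected influence is at most $\beta\,\mathrm{OPT}_k$.*

Take $\beta=1/4$ and $\alpha=1/(60k^2)$. By Markov's inequality, the algorithm reaches $(1-1/e)\mathrm{OPT}_k-\alpha n$ with probability less than $1/2$. In the central model, Proposition 2.1 and Theorem 3.1 of LRY give that guarantee with high probability from $O(k\ln n/\alpha^2+k^2\ln n/(\alpha\epsilon))$ samples. Here this is $O(k^5\ln n)$. Choosing $k=\lceil\ln n\rceil^{14}$ gives the separation in Section 1.1.

The hard networks contain hubs that connect candidate seeds. Each hub is spread over many individuals who rarely appear in a record, so it is invisible in a small data set. We tune the hubs so that valuable and nearly worthless groups of candidates produce almost identical reports.

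## 5. Discussions, managerial insights and future directions

*One collection serves many decisions.* The planner need not fix the budget or the objective before collecting data. Under Theorem 3.3(c), every objective with values in $[0,1]$ that depends on the final components has its expectation estimated within $\alpha$. Examples are the coverage of a subgroup and the probability of reaching a quota. These analyses spend no further privacy budget.

*What remains private.* ISDP protects participation in one record. Theorem 2.3 shows that enough protected records can still reveal persistent ties. Correlation within a record can also weaken the deniability that entrywise randomization offers (Rezaei and Gao 2019). The one-bit protocol addresses this second concern, but not the first.

*Conclusions and future directions.* Our bounds are worst-case, and their exponents are too large to prescribe survey sizes. We have not tested the algorithm on data. The optimal exponent of $n$ is open. We also do not know whether a fully polynomial bound holds for entrywise reports with no information about targets, or whether statistics beyond pairs give one for directed networks.

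## References

Ackley D, Hinton G, Sejnowski T (1985) A learning algorithm for Boltzmann machines. *Cognitive Science* 9.

De A, O'Donnell R, Servedio R (2017) Sharp bounds for population recovery. arXiv:1703.01474.

Duchi J, Jordan M, Wainwright M (2018) Minimax optimal procedures for locally private estimation. *JASA* 113.

Dughmi S, Roughgarden T, Yan Q (2011) From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. *STOC*.

Eckles D, Esfandiari H, Mossel E, Rahimian MA (2022) Seeding with costly network information. *Operations Research* 70.

He X, Xu K, Kempe D, Liu Y (2016) Learning influence functions from incomplete observations. arXiv:1611.02305.

Hoffmann J, Caramanis C (2019) Learning graphs from noisy epidemic cascades. arXiv:1903.02650.

Hoskins J, Musco C, Musco C, Tsourakakis C (2018) Learning networks from random walk-based node similarities. arXiv:1801.07386.

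Ingster Y, Suslina I (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kairouz P, Oh S, Viswanath P (2015) The composition theorem for differential privacy. *ICML*.

Karp R (1990) The transitive closure of a random digraph. *Random Structures & Algorithms* 1.

Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. *KDD*.

Liu Y, Rahimian MA, Yu FY (2023) Seeding with differentially private network information. arXiv:2305.16590.

Nagamochi H, Ibaraki T (1992) A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica* 7.

Nemhauser G, Wolsey L, Fisher M (1978) An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14.

Netrapalli P, Sanghavi S (2012) Learning the graph of epidemic cascades. *SIGMETRICS*.

Polyanskiy Y, Suresh AT, Wu Y (2017) Sample complexity of population recovery. arXiv:1702.05574.

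Rezaei A, Gao J (2019) On privacy of socially contagious attributes. arXiv:1909.00543.

## Appendix A. Proofs and Supplementary Results

### A.1. Proof of Theorem 2.2

Let $\pi\vee e$ be the partition after opening $e$. Conditioning on all other pairs gives Russo's formula in the form

$$\partial_{J_e}\mathbb E_JF=\mathbb E_J[F(\pi\vee e)-F(\pi)]. \tag{2}$$

Put $\Delta=J'-J$ and $\Delta(A,B)=\sum_{u\in A,v\in B}\Delta_{uv}$. Grouping pairs by the blocks they join,

$$\frac{d}{dt}\mathbb E_tF=\mathbb E_t\sum_{\{A,B\}}\Delta(A,B)\bigl(F(\pi^{AB})-F(\pi)\bigr). \tag{3}$$

Apply (3) to $F_\Delta(\pi)=\sum_e\Delta_e\mathbf 1\{e\text{ lies within a block}\}$. Its expectation is $\sum_e\Delta_eK_{J_t}(e)$, and merging $A$ with $B$ changes it by exactly $\Delta(A,B)$. Therefore

$$D(J,J')=\int_0^1\mathbb E_t\sum_{\{A,B\}}\Delta(A,B)^2\,dt. \tag{4}$$

The partition into singletons has positive probability, and on it the inner sum is $\|\Delta\|_2^2$. This proves the first claim. For (1), integrate (3) over $[0,s]$ and apply Cauchy–Schwarz jointly in $t$, $\pi$ and $\{A,B\}$, using (4). ∎

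### A.2. Proof of Theorem 2.3

Let $\Phi(J)$ be the expected number of blocks. By (2),

$$\partial_{J_e}\Phi=-(1-K_J(e)),\qquad \partial^2_{J_e}\Phi=1-K_J(e). \tag{5}$$

The next lemma uses a continuous version of the forest construction of Nagamochi and Ibaraki (1992).

**Lemma A.1.** *For any $J$, possibly with infinite entries, and $0<\eta<1$, there is $J^\circ\le J$ with*

$$\|J^\circ\|_1\le n\ln(n/\eta),\qquad d_{\mathrm{TV}}(\mu_{J^\circ},\mu_J)\le\eta,\qquad K_J-\eta\le K_{J^\circ}\le K_J .$$

*Proof.* Start from $J(0)=0$, and call $e$ unsaturated while $J_e(t)<J_e$. Take a maximal forest $\mathcal F$ of unsaturated pairs and raise their intensities at unit rate. Choose a new forest whenever a pair saturates, which happens finitely often.

Couple the realizations of $J(t)$ and $J$ monotonically. A pair open only under $J$ is unsaturated, so $\mathcal F$ connects its endpoints. Hence opening all of $\mathcal F$ in the smaller realization leaves no more blocks than the larger realization has. Doing so removes at most one block for each pair of $\mathcal F$ whose endpoints were disconnected. Thus $g(t)=\Phi(J(t))-\Phi(J)$ satisfies

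$$g(t)\le\sum_{e\in\mathcal F}\bigl(1-K_{J(t)}(e)\bigr)=-g'(t)$$

between changes of forest. It follows that $g(t)\le ne^{-t}$.

Take $J^\circ=J(\ln(n/\eta))$. Its partition refines that of $J$, so they differ with probability at most $g\le\eta$. A forest has fewer than $n$ pairs, which gives the bound on $\|J^\circ\|_1$. ∎

Apply the lemma to $G$ and $G'$. The resulting pair probabilities differ by at most $2\eta$, so their divergence is at most $4n\eta\ln(n/\eta)$. An indicator function has $\Gamma F\le n^2/2$. By (1),

$$d_{\mathrm{TV}}(\mu_G,\mu_{G'})\le2\eta+\sqrt{2n^3\eta\ln(n/\eta)}\le2\sqrt{n^3\eta\ln(n/\eta)}.$$

Uniqueness follows from the equality case of Theorem 2.2. ∎

### A.3. Proofs of Propositions 2.4 and 2.5

*Necessary precision.* Fix an integer $L\ge\max\{2,4/\beta\}$. Choose a uniformly random set $W$ of $w=\lfloor n/L\rfloor$ nodes. Give pairs in $W$ probability $(1-1/L)/w$, and all other pairs probability zero. Counting paths gives $K_G(e)\le(L-1)/w$. So $\hat K=0$ is within $C/n$ of $K_G$, and every node has influence at most $L$. Seeds chosen independently of $W$ have expected influence at most $2k$.

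As $n\to\infty$, the component size of a node of $W$ converges in law to the total progeny $Y$ of a Poisson branching process, with $\mathbb EY=L$. The influence per seed of $k$ random nodes of $W$ therefore tends to $\mathbb E[1-(1-\gamma L)^Y]/(\gamma L)$. This tends to $L$ as $\gamma\to0$. For small $\gamma$ and large $n$, we get $\mathrm{OPT}_k\ge kL/2$. ∎

*Directed networks.* Take $h=\lfloor n/6\rfloor$ layers of three nodes. Each node has probability-one arcs to all nodes in the layer below. A further node $v$ has probability-one arcs to all remaining nodes. Put $s_0=0$, $s_i=(-2)^{i-h}$ for $i\ge1$, and $\Delta_i=s_i-s_{i-1}$. Each node in layer $i$ has an arc to $v$, of intensity $\max\{\Delta_i,0\}$ in the first network and $\max\{-\Delta_i,0\}$ in the second.

From one node in layer $i$, the total available intensities into $v$ differ by $\Delta_i+3s_{i-1}=s_i+2s_{i-1}$. This is zero for $i\ge2$ and has absolute value $2^{1-h}$ for $i=1$. From the whole top layer they differ by $3s_h=3$, and the smaller is at most $3$. The influences differ by at least $(n/2)(e^{-3}-e^{-6})>n/50$. ∎

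### A.4. Proof of Proposition 3.1

Privacy follows from that of randomized response.

In the entrywise protocol, a Chernoff bound shows that every node is the target of at least $m/(2n)$ samples, except with probability $1/(2n)$. Given target $u$, the variable $(\tilde x_v-\rho)/\kappa$ has mean $K_G(uv)$ and range of length $1/\kappa$. Hoeffding's inequality and a union bound give the claim.

In the one-bit protocol, $xx^\top/|x|$ has Frobenius norm one. Rotation invariance of $Z$ gives

$$\mathbb E[\tilde sZ_{uv}\mid x]=\kappa\sqrt{2/\pi}\;x_ux_v/|x| .$$

Since $\Pr[x=A]=(|A|/n)\Pr[A\text{ is a block}]$, we have $\mathbb E[x_ux_v/|x|]=K_G(uv)/n$. The estimator is therefore unbiased before clipping. Each $\tilde sZ_{uv}$ has absolute value $|Z_{uv}|$ and is sub-Gaussian with an absolute constant. Concentration and a union bound finish the proof. ∎

### A.5. Proof of Proposition 3.2

Take $J^\circ$ from Lemma A.1. By Hoeffding's inequality, all simulation estimates are accurate to $\eta$ with probability at least $1-1/n$. Assume this event, and consider

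$$\Psi(J)=\Phi(J)+\sum_e(1-\tau_e)J_e .$$

We have $\Psi(0)=n$ and $\Psi\ge1$ on nonnegative vectors. The iterates are nonnegative multiples of $\eta$. By (5), $\partial_{J_e}\Psi=K_J(e)-\tau_e$, and the second derivative is at most one. Each update moves a distance $\eta$ against a derivative of magnitude at least $\eta$, so it lowers $\Psi$ by at least $\eta^2/2$. The algorithm thus reaches its stopping condition within the allowed rounds.

At that point, every pair satisfies

$$K_{\hat J}(e)\ge\tau_e-3\eta\ge K_G(e)-9\eta\ge K_{J^\circ}(e)-9\eta .$$

Every pair with $\hat J_e>0$ also satisfies

$$K_{\hat J}(e)\le\tau_e+3\eta\le K_G(e)-\eta\le K_{J^\circ}(e).$$

Consequently,

$$D(J^\circ,\hat J)=\langle\hat J,K_{\hat J}-K_{J^\circ}\rangle+\langle J^\circ,K_{J^\circ}-K_{\hat J}\rangle\le9\eta\|J^\circ\|_1\le b .\qquad∎$$

### A.6. Proof of Theorem 3.3

Privacy is preserved by post-processing. The sample bounds follow from Proposition 3.1, and the operation count is immediate from the algorithms.

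Assume the events of Propositions 3.1 and 3.2. Assume also that $|f(S)-I_{\hat G}(S)|\le\gamma$ for all $S$, which fails with probability at most $2^{n+1}e^{-2n}\le1/n$. Let $J_t$ interpolate from $J^\circ$ to $\hat J$, and let $I_t$ be its influence function. Then $I_0\le I_G\le I_0+n\eta$, and $n\eta\le b$.

A merge changes $F_S$ only when exactly one of the two blocks meets $S$. Hence

$$\Gamma F_S(\pi)\le|S|\sum_{B\in\pi:\,B\cap S=\emptyset}|B|^2. \tag{6}$$

We also need a greedy bound. By submodularity, some set $S^*$ of $k-\ell$ nodes has $I_G(S^*)\ge(1-\gamma)\mathrm{OPT}_k$. The theorem of Nemhauser, Wolsey, and Fisher (1978) gives $f(S_k)\ge(1-1/e)f(R_\ell\cup S^*)$. So if $|f-I_G|\le\zeta$ on all supersets of $R_\ell$ of size at most $k$, then

$$I_G(S_k)\ge(1-1/e-\gamma)\mathrm{OPT}_k-2\zeta. \tag{7}$$

**Part (a).** For small $c$, we have $b\le\gamma^3/(2\ln(en))$. Condition on $\hat J$ and put $\bar I=\int_0^1I_t\,dt$. The gains $g_\ell=(\bar I(R_{\ell+1})-\bar I(R_\ell))/n$ are nonnegative and sum to at most one. Their conditional means are

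$$\nu_\ell=\mathbb E[g_\ell\mid r_1,\dots,r_\ell]=\frac1{n^2}\int_0^1\mathbb E_t\sum_{B\cap R_\ell=\emptyset}|B|^2\,dt ,$$

which are nonincreasing in $\ell$. Since $e^{-g}\le1-g/2$ on $[0,1]$, successive conditioning gives $\mathbb E\exp\bigl(\sum_{\ell<n}(\nu_\ell/2-g_\ell)\bigr)\le1$. With probability at least $1-1/n$, Markov's inequality yields $\sum_{\ell<n}\nu_\ell\le2\ln(en)$. Then $\nu_\ell\le2\ln(en)/(\ell+1)$ for all $\ell<n$.

Let $\ell=\lfloor\gamma k\rfloor$, $S\supseteq R_\ell$ and $|S|\le k$. By (1) and (6),

$$|I_1(S)-I_0(S)|^2\le bkn^2\nu_\ell\le2bn^2\ln(en)/\gamma\le\gamma^2n^2 .$$

Thus (7) applies with $\zeta=3\gamma n$, and the total loss is at most $7\gamma n=\alpha n$.

**Part (b).** For small $c$, we have $\sqrt{nb}\le\gamma/3$. Fix $k$. Let $O(t)=\max_{|S|\le k}I_t(S)$ and $O^*=\max_tO(t)$. Both $k$ and $\max_vI_t(v)$ are at most $O^*$. For $|S|\le k$, (6) gives

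$$\mathbb E_t\Gamma F_S\le k\sum_vI_t(v)\le n(O^*)^2 .$$

By (1), $|I_s(S)-I_0(S)|\le\gamma O^*/3$ for every $s$. Maximizing over $s$ and $S$ gives $O^*\le\frac32O(0)\le\frac32\mathrm{OPT}_k$. Therefore

$$|I_{\hat G}(S)-I_G(S)|\le\tfrac{\gamma}{2}\mathrm{OPT}_k+n\eta\le\gamma\,\mathrm{OPT}_k .$$

Now apply (7) with $\zeta=2\gamma\,\mathrm{OPT}_k$.

**Part (c).** For small $c$, we have $b\le\alpha^2/n^2$. Applying (1) to indicators gives $d_{\mathrm{TV}}(\mu_{\hat G},\mu_G)\le\eta+n\sqrt{b/2}\le\alpha$. ∎

### A.7. Proof of Theorem 4.1

Throughout, $k\to\infty$ with $\epsilon$ and $\beta$ fixed, and all estimates are uniform in $n\ge k^{300}$. We first build a hard network with unobserved vertices, and then simulate it by an ordinary network.

It suffices to treat randomized response (Kairouz, Oh, and Viswanath 2015). Indeed, let a private randomizer have output laws $Q_0,Q_1$. It can be simulated from a randomized response $i$ by sampling from $((1-\rho)Q_i-\rho Q_{1-i})/\kappa$, which is a probability law by privacy.

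Write $\mathsf R_0,\mathsf R_1$ for the two laws of randomized response. Their likelihood ratio is at most $e^\epsilon$, so $1+\chi^2(\mathsf R_1\|\mathsf R_0)\le e^\epsilon$.

#### Step 1. Two groups with nearly identical reports

As in lower bounds for population recovery, we match moments. Here the matching must be realized by independent undirected edges.

A *group* consists of $k$ candidates and some hubs. Each hub is joined to a common root with probability $q$. Hub $h$ is joined to each candidate with probability $p_h$. Let $Q_p$ be the law of the randomized indicator vector of the candidates connected to the root.

**Lemma A.2.** *Let $k\ge4$. Suppose $p,p'$ have the same length, have sums at most $k^{-1/2}$, and have equal power sums of degrees $1,\dots,d$. Then $\|Q_p-Q_{p'}\|_1\le2^{-d}\exp(16e^\epsilon)$.*

*Proof.* Each coordinate of $Q_p$ is a symmetric polynomial in $p$. We bound it for complex $p$ with $P=\sum_h|p_h|\le1$. A candidate has neighbor set $A$ with weight $w(A)=\prod_{h\in A}p_h\prod_{h\notin A}(1-p_h)$, and

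$$\sum_{|A|\ge2}|w(A)|\le e^P(e^P-1-P)\le2P^2 .$$

Fix the root edges, the candidates with at least two neighbors, and their neighbor sets. This determines which hubs are connected to the root. Each remaining candidate then contributes a separate factor $a\mathsf R_0+a'(\mathsf R_1-\mathsf R_0)$, where $|a|\le1+2P^2$ and $|a'|\le eP$. Its $\ell_1$ norm is at most the $L^2(\mathsf R_0)$ norm of its density, which is at most

$$\sqrt{|a|^2+(e^\epsilon-1)|a'|^2}\le1+2P^2+4(e^\epsilon-1)P^2 .$$

Summing over the fixed choices gives $\|Q_p\|_1\le(1+4e^\epsilon P^2)^k$.

Return to the given $p,p'$. A symmetric polynomial of degree at most $d$ is a polynomial in the first $d$ power sums. Hence $z\mapsto Q_{zp}-Q_{zp'}$ vanishes to order $d+1$ at zero. Its norm on $|z|=2$ is at most $2\exp(16e^\epsilon)$. Test against any sign vector, divide by $z^{d+1}$, and apply the maximum principle at $z=1$. ∎

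**Lemma A.3.** *For integers $N,d\ge1$, there are lists $X,X'$ in $[0,1]$, of equal length at most $6d^3$, with the following property. The list $X$ together with $N$ copies of $1/N$ has the same first $d$ power sums as $X'$ together with $N$ zeros.*

*Proof.* Write $x=(1-\cos\phi)/2$. It suffices to match the sums of $\cos j\phi$ for $j\le d$, since these are the Chebyshev polynomials in $1-2x$. The $j$th Chebyshev polynomial has derivative at most $j^2$ in absolute value on $[-1,1]$. So the initial discrepancy at frequency $j$ is at most $2j^2$.

The $j$ angles $(\psi+2\pi i)/j$, $0\le i<j$, contribute $j\cos\psi$ at frequency $j$ and zero at frequencies not divisible by $j$. Adding one such polygon to each list can change the $j$th discrepancy by any amount in $[-2j,2j]$.

Cancel the discrepancies in the order $j=1,\dots,d$. The number $b_j$ of points added to each list at stage $j$ satisfies

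$$b_j\le j^2+j+\sum_{i\mid j,\ i<j}b_i .$$

Since $\sum_{l\ge2}l^{-2}<2/3$, induction gives $b_j\le6j^2$. ∎

Fix an integer $L\ge6/\beta$. Set $d=\lfloor k^{1/13}\rfloor$, $N=6d^3L^2$ and $q=1/N$. Multiply the two lists of Lemma A.3 by $N/k$ to obtain $p$ and $p'$. Their sums are $O(d^6/k)\le k^{-1/2}$. Call the hubs coming from $X$ or $X'$ *correction hubs*. The other $N$ hubs have $p_h=1/k$ and $p'_h=0$.

The *ideal network* $j$ has $L$ groups sharing one root $r$, with candidate sets $V_1,\dots,V_L$. Group $j$ uses $p$ and the others use $p'$. Reports from different groups are independent. By Lemma A.2, their joint laws for different $j$ are within $O(2^{-d})$.

The set $V_j$ is connected to the root with probability at least $1-e^{-(1-1/e)}>0.46$. For any set $S$ of candidates,

$$\Pr[S\leftrightarrow r]\le1/L+|S\cap V_j|/k+k^{-1/2}. \tag{8}$$

To see this, note that the root has an open edge to a correction hub with probability at most $1/L$. Otherwise a path to $S$ begins with another hub of group $j$, followed by a candidate $v\in V_j$. For each $v$, the expected number of such two-edge paths is $1/k$. Either $v\in S$, or $v$ has a further open edge. Given the first two edges, the latter has probability at most $k^{-1/2}$.

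#### Step 2. Replacing the root and hubs by random graphs

The next lemma is a standard estimate for a barely supercritical random graph. We include an exploration proof in the style of Karp (1990).

**Lemma A.4.** *Let $M$ be large and $M^{-1/30}\le\theta\le1/10$. Give every pair of $M$ nodes intensity $\lambda/M$, where $\lambda=-\ln(1-\theta)/\theta$. With probability at least $1-M^{-1/3}$, the largest component has size $(1\pm M^{-1/5})\theta M$, and the squared sizes of the others sum to at most $M^{17/12}$.*

*Proof.* Process one discovered node per step, revealing its edges to undiscovered nodes and starting a new component when necessary. Implement this with an independent coin for each step and node. Let $N_i$ count nodes with a successful coin by step $i$, and let $c_i$ count components started. The number $Z_i$ of discovered nodes satisfies $\max\{i,N_i\}\le Z_i\le N_i+c_i$. A component ends exactly when $Z_i=i$.

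Put $g(s)=1-e^{-\lambda s}-s$ and $\xi=M^{-1/3}$. By Hoeffding's inequality, $|N_i-i-Mg(i/M)|\le\xi M$ for all $i$, except with probability $2M\exp(-2M^{1/3})$. Since $g(0)=g(\theta)=0$ and $g''\le-1/3$ on $[0,1]$, the function $g$ has the sign of $s(\theta-s)$ and magnitude at least $s|\theta-s|/6$.

Set $\delta=12\xi/\theta$. No component ends while $i/M\in(\delta,\theta-\delta)$, so one component spans that interval. While it is processed, $c_i\le\delta M+1$. Thus $Z_i\ge i$ forces $g(i/M)\ge-2\delta$, and so $i/M\le\theta+12\delta/\theta$. Its relative size error is $O(\xi/\theta^3)=O(M^{-7/30})$.

The squared sizes of earlier components sum to at most $(\delta M)^2=O(M^{7/5})$. Stop at the first component completion after step $\theta M/2$. If at least $(\theta-\delta)M$ nodes have been processed, the remainder is a fresh random graph of mean degree at most $\lambda(1-\theta+\delta)\le1-\theta/4$. Its expected sum of squared sizes is at most $4M/\theta$. Markov's inequality completes the proof. ∎

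Let $T=\lfloor\min\{n^{1/150},\exp(k^{1/14})\}\rfloor$, so that $T\ge\max\{m,k^2\}$. The ideal network has at most $T$ vertices, and its intensities $J_{ab}$ sum to at most $T$. Replace each vertex $a$ by a set $W_a$ of $M_a$ nodes, where

$$(M_a,\theta_a)=\begin{cases}(\lfloor n/2\rfloor,\ k^{-2})&\text{for the root},\\ (T^{60},\ T^{-2})&\text{for a hub},\\ (1,1)&\text{for a candidate}.\end{cases}$$

The root and hub sets carry the graph of Lemma A.4. A *cross pair*, with endpoints in distinct sets $W_a$ and $W_b$, has intensity $J_{ab}/(\theta_aM_a\theta_bM_b)$. The total cross intensity at a node of $W_a$ is at most $T^5/M_a$.

Candidates and $W_r$ have fixed labels. The remaining labels form a pool $U$. Place the hub nodes, at most $T^{61}$ in all, in $U$ by a uniformly random injection. Leave the other pool nodes isolated. Choose $j$ uniformly. The placement and $j$ are fixed across samples.

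In a realization, call the largest internal component of $W_a$ its *core*, and the other internal components *minor*. Represent cross pairs by Poisson numbers of parallel edges. Couple each realization with an ideal realization that is independent of the internal graphs. With probability $1-O(T^{-3})$, it is *good*, meaning:

1. Lemma A.4 holds in the root set and all hub sets.
2. No minor component meets two cross edges.
3. The edges between cores agree with the ideal realization.
4. In each $W_a$, the minor components meeting a cross edge contain at most $T^9M_a^{5/12}$ nodes.

Indeed, condition 1 fails with probability at most $T^{-19}$. Given condition 1, condition 2 fails with probability at most $\sum_a(T^5/M_a)^2M_a^{17/12}\le T^{-24}$, summing over the root and hubs. Intensities between cores are $J_{ab}(1\pm3T^{-12})$, so a Poisson coupling gives condition 3 except with probability $3T^{-11}$. Each count in condition 4 has mean at most $T^5M_a^{5/12}$, so Markov's inequality gives total failure probability at most $T^{-3}$.

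In a good realization, minor components cannot join two cores. Connectivity between cores is therefore exactly that of the ideal realization.

Call a node *exposed* if it is in a core or in a minor component that meets a cross edge. By symmetry, a given node of a root or hub set is exposed in a good realization with probability at most $2\theta_a\le2k^{-2}$. Thus non-candidate seeds add only $O(1/k)$ to the probability of reaching the root core.

Put $w=\theta_rM_r$. Outside the root core, $k$ seeds reach $O(T^{61}+kn^{17/24}+T^9n^{5/12})=o(w)$ nodes in a good realization. Bad realizations contribute $O(nT^{-3})=o(w)$. With (8), we obtain for all $|S|\le k$

$$\mathrm{OPT}_k\ge0.4w\ge\frac{n}{6k^2},\qquad I_G(S)\le\Bigl(\frac1L+\frac{|S\cap V_j|}{k}+o(1)\Bigr)w . \tag{9}$$

#### Step 3. The added nodes reveal almost nothing

We use the second-moment bound for sparse mixtures (see Ingster and Suslina 2003).

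**Lemma A.5.** *A binary matrix has $u$ rows. At most $s$ are nonzero, and each contains at most $l$ ones. Permute the rows uniformly and apply randomized response. The $\chi^2$ divergence from the randomized zero matrix is at most $\exp(e^{\epsilon l}s^2/u)-1$.*

*Proof.* Let $B,B'$ be the nonzero rows of two independent placements. Under the zero matrix, the product of their likelihood ratios has mean at most $e^{\epsilon l|B\cap B'|}$. For $a=e^{\epsilon l}-1$ and fixed $B$,

$$\mathbb E(1+a)^{|B\cap B'|}=\sum_{X\subseteq B}a^{|X|}\Pr[X\subseteq B']\le(1+as/u)^s .\qquad∎$$

Define a simplified sample $y^t$ as follows. If $u_t\notin W_r$, put $y^t=\{u_t\}$. Otherwise take the internal component of $u_t$ in $W_r$. If this is the core, add the candidates connected to the root in the ideal realization. By Step 1, the joint laws of the targets and randomized simplified samples for different $j$ are within $O(T2^{-d})=o(1)$.

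With probability $1-o(1)$, all of the following hold:

- All $m$ realizations are good.
- No target is a candidate, a hub node, or an exposed node of a minor component.
- No hub node is exposed in more than $61$ realizations.

The second item follows by counting these nodes. For the third, a union bound gives $T^{61}\binom m{62}(2T^{-2})^{62}=O(1/T)$.

Condition on this event, on $j$, on the targets and on all $y^t$. Then $x^t\supseteq y^t$, and the extra ones lie in two kinds of block.

The first block consists of the non-target pool nodes across all samples. It has $\Omega(n)$ rows, at most $T^{61}$ of them nonzero, each with at most $61$ ones.

There is also one block $W_r\setminus y^t$ for each sample whose target is in the root core. It has one column, $\Omega(n)$ rows and at most $T^9n^{5/12}$ ones.

The conditional law is invariant under separate row permutations of these blocks. For the pool this follows from the random placement. For the other blocks it follows from the exchangeability of $W_r$ within each realization. Conditioning further on the orbits, Lemma A.5 bounds the total variation between the true and simplified reports by

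$$O\bigl(\sqrt{T^{122}/n}\bigr)+m\cdot O\bigl(\sqrt{T^{18}n^{-1/6}}\bigr)=o(1),$$

since $n\ge T^{150}$.

The algorithm's observations for different $j$ are therefore within $o(1)$ in total variation. Its output satisfies $\mathbb E|S\cap V_j|/k\le1/L+o(1)$. By (9), its expected influence, averaged over $j$ and the placement, is at most $(2/L+o(1))w\le0.4\beta w$. For some fixed network in the family, it is consequently at most $\beta\,\mathrm{OPT}_k$. ∎
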